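\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\1}{\boldsymbol 1}
\newcommand{\sr}{^\star}
\newcommand{\T}{^\top}
\newcommand{\dd}{\mathrm d}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Exponentially stable distributed optimization over time-varying networks needs time linear in the number of agents}
\author{Claude}
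\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what exponential stability costs in distributed optimization when the communication weights vary in time. For quadratic costs on a fixed, well-connected network, a primal-dual method corrects errors in its state at a rate independent of the number $n$ of agents. We show that no algorithm can do so and remain exact when the weights vary, however small the variation is. If the agents exchange weighted sums of $p$ real numbers per round, then some state errors stay essentially uncorrected for order $n/p^2$ rounds. The bound holds for nonlinear and time-varying algorithms with Lipschitz updates, unique identifiers, and any amount of memory. For time-invariant algorithms that come to rest at an equilibrium, exponential stability is impossible as soon as $n>(p+1)^2+1$. For fixed $p\ge2$ the order $n$ is optimal: it is attained by a version of the Arrow--Hurwicz--Uzawa method in which the agents transmit one at a time, and which is semiglobally exponentially stable on problems with local nonlinear constraints. The lower bound is proved by assembling an incorrect solution from pieces of $n$ correct ones, and by estimating how fast the conservation laws of the network can reveal the mismatch.

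\medskip
\noindent\textbf{Keywords} Distributed optimization $\cdot$ Time-varying networks $\cdot$ Exponential stability $\cdot$ Robustness $\cdot$ Lower bounds

\noindent\textbf{Mathematics Subject Classification} 90C25 $\cdot$ 90C35 $\cdot$ 93A16 $\cdot$ 93D23 $\cdot$ 68W15
\end{abstract}

\section{Introduction}

\subsection{Problem overview}
Consider agents $\cN\coloneqq\{1,\dots,n\}$ that must agree on the solution $\theta\sr$ of
\begin{equation}\label{e.problem}
 \min_{\theta\in\R}\ \sum_{i\in\cN}f_i(\theta)\qquad\text{subject to}\qquad g_i(\theta)\le0,\quad i\in\cN,
\end{equation}
where $f_i:\R\to\R$ and $g_i:\R\to\R^{m_i}$ are private to agent $i$. Let $\ell_i(\theta,\lambda_i)\coloneqq f_i(\theta)+\sprod{\lambda_i}{g_i(\theta)}$, and let $K$ be the weighted Laplacian of the network. Ren, Bin, Notarnicola, and Parisini~\cite{ren} studied the iteration
\begin{equation}\label{e.source}
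\begin{aligned}
 x^{t+1}&=(I-K)x^t-Kz^t-\gamma n\big(\nabla\ell_i(x_i^t,\lambda_i^t)\big)_{i\in\cN},\\
 z^{t+1}&=z^t+Kx^t,\\
 \lambda_i^{t+1}&=\max\{0,\lambda_i^t+\gamma g_i(x_i^t)\}.
\end{aligned}
\end{equation}
For a fixed $K$, they proved that the state $s=(x,z,\lambda)$ satisfies, semiglobally,
\begin{equation}\label{e.stability}
 |s^t|_{\cA\sr}\le c\mu^t|s^0|_{\cA\sr},\qquad \mu<1,
\end{equation}
where $|\cdot|_{\cA\sr}$ is the distance to the set of optimal equilibria. Estimate~\eqref{e.stability} says more than linear convergence from a prescribed starting point. It says that an error in \emph{any} state variable is corrected, in proportion to its size. The authors suggest that the robustness given by~\eqref{e.stability} opens the way to time-varying networks, possibly with a dwell time, since these can be treated as perturbations. They also ask whether their bound can be made independent of $n$.

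Known methods fall short of such an extension in one of two ways. Those built like~\eqref{e.source} correct state errors, but their equilibria depend on $K$, so every change of weights disturbs the estimates. Those built on gradient tracking remain exact when $K$ varies, but they never correct an error in a certain conserved sum. This paper asks whether any algorithm can have both properties, and at what speed. We show that it can, and that the best possible recovery time is of order $n$. This is the time needed for the agents to transmit one after another. It cannot be improved even on a complete graph with almost constant weights.

\subsection{Related Works}
Algorithm~\eqref{e.source} combines the method of Wang and Elia~\cite{wang} with the Arrow--Hurwicz--Uzawa method, whose semiglobal exponential stability was proved in~\cite{bin24}. In~\cite{bin22}, the Wang--Elia method is shown to be input-to-state stable on a fixed network, and is contrasted with gradient tracking, which is not. The self-healing methods of~\cite{ridgley} also need no initialization; their analysis covers Laplacians that are constant or convergent. Relaxed ADMM tolerates packet losses on a fixed underlying graph, using a separate variable for each link~\cite{bastianello}.

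Over time-varying networks, linear convergence was obtained in~\cite{nedic}, and sharper or optimal rates in~\cite{sundararajan,kovalev}. Slowly varying networks are treated in~\cite{dvinskikh}. The rates of~\cite{sundararajan,kovalev} depend on the spectral gap and not on $n$, but they presuppose a correct initialization. The same tension is familiar for particular linear estimators in dynamic average consensus~\cite{freeman,kia}, where feedforward designs avoid initialization on switching graphs at the price of a small residual error~\cite{vanscoy}. In output regulation, a related theme is that exact asymptotic regulation need not survive small nonparametric perturbations~\cite{bin23}.

Existing lower bounds measure convergence from a prescribed initialization. They concern linear-span methods~\cite{scaman,kovalev} or algorithms whose only memory is the estimate itself~\cite{olshevsky,qu}. We are not aware of an earlier result showing that stability and exactness under time-varying weights conflict for general nonlinear algorithms.

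Our proof draws on three classical ideas. Combining pieces of correct executions into an incorrect one is a standard device in distributed computing~\cite{angluin,dolev,korman}. Counting real-valued messages through the rank of a differential is the method of~\cite{abelson}; see also~\cite{mount}. Finally, the solvability condition in Lemma~\ref{lem.splice} is the one for symmetric solutions of a linear matrix equation~\cite{khatri}, known in rigidity theory as the balance of forces and torques~\cite{whiteley}.

\subsection{Contribution}
We consider every algorithm with locally Lipschitz updates that uses the network by multiplying $p$ vectors per round by the current Laplacian. This is the usual form of network access in~\cite{ren,nedic,sundararajan,kovalev}. No linear-span condition and no bound on memory are imposed. The results are the following.
\begin{enumerate}
\item If such an algorithm has an exact steady state that depends Lipschitz continuously on the data, then its sensitivity to state errors cannot decay for order $n/p^2$ rounds (Theorem~\ref{thm.main}). The admissible weights may range over an arbitrarily small open set. For weight-balanced networks, a bound of order $n$ holds under any fixed dwell time.
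\item If the algorithm is time-invariant and the steady state is an equilibrium, then this sensitivity never decays once $n>(p+1)^2+1$ (Corollary~\ref{cor.rest}). With the two transmitted variables of~\eqref{e.source}, eleven agents suffice.
\item For smooth time-invariant algorithms, no steady state under varying weights has to be assumed. If such an algorithm recovers much faster than in $n/p^2$ rounds on one fixed network, then it fails to converge under some arbitrarily small variation of that network (Corollary~\ref{cor.smooth}).
\item The stability theorem of~\cite{ren} does extend to time-varying networks for a different algorithm with $p=2$, whose recovery time matches the lower bound in order (Theorem~\ref{thm.upper}).
\end{enumerate}
None of this contradicts the theorem of~\cite{ren}, and a perturbation argument can still give convergence to a neighborhood of the optimum. What the results exclude is exact and stable convergence with constants independent of $n$.

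\subsection{Notation}
We write $\1$ for the all-ones vector of $\R^n$, $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $|\cdot|_F$ for the Frobenius norm. The corresponding inner products are both denoted by $\sprod{\cdot}{\cdot}$. The Moore--Penrose inverse of $A$ is $A^+$. If a map $a$ is differentiable at a given point, $\dd a$ is its differential there, and $\dd a(h)$ is the derivative in the direction $h$.

\section{Main Result}
Section~\ref{sec.ass} describes the algorithms and the networks. Section~\ref{sec.steady} defines the stability property. Section~\ref{sec.result} states the lower bound and its consequences, and Section~\ref{sec.upper} shows that it is attained.

\subsection{Standing Assumptions}\label{sec.ass}
The lower bound only needs the simplest instances of~\eqref{e.problem}, namely
\begin{equation}\label{e.test}
 f_i(\theta)=\tfrac12(\theta-u_i)^2,\qquad g_i\equiv-1,\qquad \theta\sr(u)=\tfrac1n\1\T u,\qquad u\in\R^n.
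\end{equation}
On these instances, an algorithm is a system of the form
\begin{equation}\label{e.alg}
\begin{aligned}
 y_i^t&=Y_i^t(s_i^t,u_i)\in\R^p,&\qquad r_i^t&=\sum_{j\ne i}k_{ij}^t(y_j^t-y_i^t),\\
 s_i^{t+1}&=F_i^t(s_i^t,u_i,r_i^t),& x_i^t&=X_i^t(s_i^t,u_i)\in\R.
\end{aligned}
\end{equation}
Here $s_i$ is the state of agent $i$, $y_i$ is what it transmits, $r_i$ is what it receives, and $x_i$ is its estimate of $\theta\sr$. The Laplacian $K^t$ has off-diagonal entries $-k_{ij}^t$ and zero row sums. We let $s\coloneqq(s_i)_{i\in\cN}$ and $x\coloneqq(x_i)_{i\in\cN}$.

\begin{assumption}\label{ass.alg}
We have $p\ge1$, each $s_i$ ranges over a Euclidean space, and the maps $Y_i^t,F_i^t,X_i^t$ are locally Lipschitz.
\end{assumption}

The state dimensions and the Lipschitz constants of these maps are arbitrary, and they do not appear in the bounds. The maps may depend on $i$, on $t$, and on $n$. Thus identifiers, leaders, a common clock, and knowledge of a nominal network are all allowed.

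\begin{assumption}\label{ass.net}
The space $\cW$ and the dwell time $D$ are given by one of the following cases.
\begin{itemize}
\item[\rm(U)] \emph{Undirected networks:} $\cW=\{K\in\R^{n\times n}:K=K\T,\ K\1=0\}$ and $D=1$.
\item[\rm(B)] \emph{Balanced networks:} $\cW=\{K\in\R^{n\times n}:K\1=K\T\1=0\}$ and $D\ge1$ is any integer.
\end{itemize}
The set $\cK$ is a nonempty open subset of $\cW$.
\end{assumption}

A sequence $(K^t)_{t\ge0}$ is \emph{admissible} if it takes values in $\cK$ and is constant on each \emph{block} of rounds $\{lD,\dots,lD+D-1\}$, $l=0,1,\dots$. The diameter of $\cK$ can be as small as we like. For example, $\cK$ may consist of all Laplacians in $\cW$ whose weights are positive and differ by less than $\delta$ from those of a nominal one, for any $\delta>0$.

\subsection{Optimality and Steady States}\label{sec.steady}
The following property is the one whose cost we determine.

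\begin{assumption}\label{ass.stab}
There exist a nonempty open set $U\subset\R^n$, a $\Lambda$-Lipschitz map $s\sr$ from $U$ to the state space, a radius $\rho>0$, and numbers $\beta(t)\ge0$, such that
\begin{equation}\label{e.beta}
 |x^t-\1\theta\sr(u)|\le\beta(t)\,|s^0-s\sr(u)|
\end{equation}
for all $t\ge0$, all $u\in U$, all $s^0$ with $|s^0-s\sr(u)|\le\rho$, and all admissible sequences.
\end{assumption}

We call $s\sr(u)$ a \emph{steady state}: the solutions that start there have exact estimates at all times. It need not be an equilibrium, so the internal variables may keep moving.

Suppose that an estimate like~\eqref{e.stability} holds for all admissible sequences, that $x$ is part of the state, and that $x=\1\theta\sr$ on $\cA\sr$. Then~\eqref{e.beta} holds with $\beta(t)=c\mu^t$ for every Lipschitz selection $s\sr(u)\in\cA\sr$. The same is true if $\cA\sr$ depends on $t$. Assumption~\ref{ass.stab} asks for less, because it is local, it concerns only the initial time $0$, and it bounds only the estimates.

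Rescaling the state changes both $\Lambda$ and $\beta$, but not the product $\Lambda\beta(t)$. This product is therefore the natural measure of how much of an error is left after $t$ rounds. For comparison, we first record its value on fixed networks. Let
\[
 \cK_0\coloneqq\Big\{K=K\T:\ K\1=0,\ \ \tfrac1{4n}<k_{ij}<\tfrac3{4n}\ \text{ for all }i\ne j\Big\}.
\]

\begin{lemma}\label{lem.fixed}
There are absolute constants $c$ and $\mu<1$ with the following property. For every $n$ and every constant $K\in\cK_0$, Algorithm~\eqref{e.source} with $\gamma=1/(2n)$ satisfies~\eqref{e.beta} on the instances~\eqref{e.test}, with $\beta(t)=c\mu^t$ and a $2$-Lipschitz steady state that depends on $K$.
\end{lemma}
\begin{proof} See Appendix~\ref{app.fixed}. \end{proof}

\subsection{Stability Result}\label{sec.result}
Once the weights may change, the number of rounds needed to correct an error grows from a constant to order $n$.

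\begin{theorem}\label{thm.main}
Suppose that Assumptions~\ref{ass.alg}, \ref{ass.net}, and~\ref{ass.stab} hold. Then
\begin{equation}\label{e.main}
 \forall t\ge1,\qquad 4\Lambda^2\beta(t)^2\ \ge\ 1-\frac{1+(1+pD)^2\lceil t/D\rceil}{n}.
\end{equation}
In particular, if $\beta(t)=c\mu^t$ with $\mu\in(0,1)$, and if $n\ge4(1+pD)^2$, then
\begin{equation}\label{e.rate}
 1-\mu\ \le\ \frac{3(1+pD)^2}{D}\cdot\frac{\ln(4c\Lambda)}{n}.
\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec.proof}. For fixed $p$ and $D$, the constants $c$, $\Lambda$, and $\mu$ cannot all be independent of $n$. Even if $c\Lambda$ is allowed to grow polynomially in $n$, the rate satisfies $1-\mu=O(\ln n/n)$. The size of $\cK$ plays no role in either bound.

The stability theorem of~\cite{ren} concerns equilibria. For such steady states the obstruction is permanent, and no dwell time removes it.

\begin{corollary}\label{cor.rest}
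Suppose that Assumptions~\ref{ass.alg} and~\ref{ass.net} hold, and that the maps in~\eqref{e.alg} do not depend on $t$. Suppose that Assumption~\ref{ass.stab} holds for the constant sequences in $\cK$, and that $s\sr(u)$ is an equilibrium for every $u\in U$ and $K\in\cK$. Then
\[
 \forall t\ge0,\qquad 4\Lambda^2\beta(t)^2\ \ge\ 1-\frac{1+(1+p)^2}{n}.
\]
Hence $\beta(t)\not\to0$ if $n>(p+1)^2+1$. In that case, moreover, constant additive disturbances on the signals $r_i$ can sustain a constant estimation error whose ratio to the size of the disturbance is arbitrarily large.
\end{corollary}

The sensitivity of gradient tracking to disturbances, observed in~\cite{bin22}, is thus a consequence of having equilibria that do not depend on the weights.

The next corollary does not use Assumption~\ref{ass.stab}. As in~\cite{ren}, we allow variables that do not affect the estimates to be discarded. We say that~\eqref{e.alg} has a \emph{smooth core} if, for some orthogonal projection $Q$, the variable $\zeta=Qs$ obeys
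\[
 \zeta^{t+1}=G(\zeta^t,u,K^t),\qquad x^t=H(\zeta^t,u),
\]
with $G$ and $H$ continuously differentiable. The choice $Q=I$ is allowed. For~\eqref{e.source} on the instances~\eqref{e.test}, one discards $\lambda$ and the average of $z$.

\begin{corollary}\label{cor.smooth}
Suppose that Assumptions~\ref{ass.alg} and~\ref{ass.net} hold, and that~\eqref{e.alg} has a smooth core. Let $\bar\zeta=G(\bar\zeta,\bar u,\bar K)$ for some $\bar u$ and some $\bar K\in\cK$. Denote the partial derivatives at this point by $G_\zeta,G_u,H_\zeta$, and suppose that $G_\zeta$ has spectral radius less than one. If $x^t\to\1\theta\sr(u)$ for all admissible sequences and all $(\zeta^0,u)$ near $(\bar\zeta,\bar u)$, then~\eqref{e.main} holds with
\[
 \Lambda=|(I-G_\zeta)^{-1}G_u|,\qquad \beta(t)=|H_\zeta (G_\zeta)^t|.
\]
\end{corollary}

Both of these quantities are computed on the fixed network $\bar K$. So merely converging under small variations of the weights, at any speed, forces slow recovery even when the weights do not vary.

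\begin{remark}\label{rem.scope}
The model~\eqref{e.alg} does not cover agents that receive each neighbor's message separately, or that know the current weights before they transmit. The restriction $D=1$ in case (U) is needed for the same reason. Suppose that symmetric weights in $\cK_0$ are frozen for two known rounds. In the first, agent $1$ sends $1$ and the others send $0$, so agent $j$ learns $k_{1j}$. In the second, agent $1$ sends $0$ and agent $j$ sends $u_j/k_{1j}$. Agent $1$ then receives $\sum_{j\ne1}u_j$ exactly. This is the channel inversion used in computation over the air; see~\cite{nazer} for that subject. Corollary~\ref{cor.rest} applies in this setting too.
\end{remark}

\subsection{Attainability}\label{sec.upper}
We now return to Problem~\eqref{e.problem}. Let $\cK$ be a bounded set of Laplacians for which there is an integer $\Delta$ such that
\begin{equation}\label{e.mixing}
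 \text{all entries of }(I-K_\Delta)\cdots(I-K_1)\text{ are at least }\tfrac1{4n}\qquad\text{for all }K_1,\dots,K_\Delta\in\cK.
\end{equation}
For $\cK_0$ one can take $\Delta=1$. If each $K\in\cK$ is symmetric with spectrum in $[\chi,1]$ on $\1^\perp$, where $\chi>0$, one can take $\Delta=\lceil\chi^{-1}\ln(2n)\rceil$, since the product is then within $1/(2n)$ of $\1\1\T/n$ in norm.

With $p=2$, one agent can announce a number $v$ exactly in a \emph{slot} of $\Delta$ rounds, by the ratio device of~\cite{kempe}. In the first round the speaker transmits $(1,v)$ and the others transmit $(0,0)$. After each round every agent stores $y_i+r_i$, and it transmits this pair in the next round of the slot. At the end, agent $i$ holds $(w_i,w_iv)$ with $w_i\ge1/(4n)$. It recovers $v$ by applying the locally Lipschitz map $(a,b)\mapsto b/\max\{a,1/(4n)\}$, and it sets the stored pair to zero.

In the \emph{round-robin algorithm}, agent $i$ keeps $x_i$, $\lambda_i$, an accumulator $v_i$, and the stored pair. The following steps are repeated with period $T_0\coloneqq(n+1)\Delta$, starting at time $0$.
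\begin{enumerate}
\item Agent $1$ announces $x_1$. Every agent sets $x_i$ to the announced value and $v_i$ to zero.
\item For $j=1,\dots,n$, agent $j$ announces $\nabla\ell_j(x_j,\lambda_j)$. Every agent adds this value to $v_i$.
\item At the end of the last slot, every agent replaces $(x_i,\lambda_i,v_i)$ by
\[
 \big(x_i-\gamma v_i,\ \max\{0,\lambda_i+\gamma g_i(x_i)\},\ 0\big).
\]
\end{enumerate}
Each period executes one step of the centralized Arrow--Hurwicz--Uzawa method. We use the following result of~\cite{bin24} about that method. Suppose that the $f_i$ and $g_i$ are twice continuously differentiable, $\sum_if_i$ is strongly convex, the components of the $g_i$ are convex, the problem is feasible, and the gradients of the constraints active at $\theta\sr$ are linearly independent. Let $\lambda\sr$ be the multiplier. Then, for every compact set of initial points with $\lambda\ge0$ and every small enough $\gamma>0$, there are $c_0$ and $\mu_0\in(0,1)$ such that $k$ steps multiply the initial distance to $(\theta\sr,\lambda\sr)$ by at most $c_0\mu_0^k$.

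Let $s\sr$ be the state with $x=\1\theta\sr$, $\lambda=\lambda\sr$, and all other variables zero. Let $\cA^t$ be the set of states reached at time $t$ from $s^0=s\sr$ under sequences in $\cK$. Every point of $\cA^t$ has $x=\1\theta\sr$ and $\lambda=\lambda\sr$.

\begin{theorem}\label{thm.upper}
Suppose that~\eqref{e.mixing} and the above conditions on~\eqref{e.problem} hold. For every compact set $\Xi$ of states with $\lambda\ge0$ and every small enough $\gamma>0$, there is $c$ such that the round-robin algorithm satisfies
\[
 |s^t|_{\cA^t}\le c\,\mu_0^{(t-t_0)/T_0}\,|s^{t_0}|_{\cA^{t_0}}
\]
for all $t\ge t_0\ge0$, all $s^{t_0}\in\Xi$, and all sequences in $\cK$. Here $\mu_0<1$ is the centralized rate on a compact set determined by $\Xi$. On the instances~\eqref{e.test} with $\gamma=1/n$, Assumption~\ref{ass.stab} holds with $\Lambda=1$ and with $\beta(t)=0$ for $t\ge T_0$.
\end{theorem}

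Take $\cK=\cK_0$ and $p=2$. By Theorem~\ref{thm.main}, no algorithm achieves $\Lambda\beta(t)<1/4$ unless $t>n/12-1/9$. By Theorem~\ref{thm.upper}, $n+1$ rounds are enough. The optimal recovery time is therefore $\Theta(n)$.

\section{Stability Analysis}\label{sec.proof}
We prove Theorem~\ref{thm.main} in Sections~\ref{sec.generic}--\ref{sec.conclude}, and the remaining statements afterwards. The idea is to give each agent a state taken from a different steady-state solution, all with the same optimum. The agents' actual data will have another optimum. We then choose the weights so that, to first order, each agent receives what it would have received in its own solution. This is possible provided that a few conservation laws are respected. The main step is to show that these laws leave enough freedom for order $n/p^2$ rounds.

Fix $t\ge1$, and put
\[
 N\coloneqq\lceil t/D\rceil,\qquad P\coloneqq1+pD\ge2.
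\]

\subsection{The Steady-State Solutions}\label{sec.generic}
Let $K_l$ be the Laplacian used in block $l$. The parameter
\[
 \omega=(u,K_0,\dots,K_{N-1})
\]
ranges over the open subset $\Omega\coloneqq U\times\cK^N$ of the vector space $E\coloneqq\R^n\times\cW^N$. For each $\omega$, consider the solution of~\eqref{e.alg} from $s^0=s\sr(u)$ during $N$ blocks. All its signals are locally Lipschitz functions of $\omega$. By~\eqref{e.beta},
\begin{equation}\label{e.exact}
 x_i^t(\omega)=\theta\sr(u)\qquad\text{for all }i\in\cN,\ \omega\in\Omega.
\end{equation}
Collect what agent $i$ transmits and receives in block $l$ into the vectors
\[
 a_i^l\coloneqq\big(1,y_i^{lD},\dots,y_i^{lD+D-1}\big),\qquad
 b_i^l\coloneqq\big(0,r_i^{lD},\dots,r_i^{lD+D-1}\big).
\]
They lie in $\R^P$, whose coordinates we number $0,\dots,P-1$. If $A_l,B_l\in\R^{n\times P}$ have these vectors as rows, then
\begin{equation}\label{e.BKA}
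 B_l=-K_lA_l.
\end{equation}

For $Z\subset\cN$, let $L_Z^l(\omega)\coloneqq\linspan\{a_i^l(\omega):i\in Z\}$. Each dimension $\dim L_Z^l$ is a lower semicontinuous, bounded, integer-valued function of $\omega$. Their sum over all $Z$ and $l$ thus attains its maximum on a nonempty open set, and on that set each of them is locally constant. By Rademacher's theorem, this open set contains a point $\omega_0$ at which all the signals are differentiable. From now on, all quantities and differentials are evaluated at $\omega_0$ unless another argument is shown.

\begin{lemma}\label{lem.rank}
For all $l$ and $Z\subset\cN$, the space of linear functionals on $E$ given by
\[
 \Pi_Z^l\coloneqq\linspan\big\{\sprod{\nu}{\dd a_i^l}:\ i\in Z,\ \nu\perp L_Z^l\big\}
\]
has dimension at most $P^2/4$.
\end{lemma}
\begin{proof} See Appendix~\ref{app.rank}. \end{proof}

Define
\[
 \Pi\coloneqq\linspan\{\1\T\dd u\}+\sum_{l=0}^{N-1}\Pi_\cN^l,\qquad
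 E_0\coloneqq\{h\in E:\ \pi(h)=0\text{ for all }\pi\in\Pi\}.
\]
By Lemma~\ref{lem.rank},
\begin{equation}\label{e.dimPi}
 \dim\Pi\le1+NP^2/4.
\end{equation}
Directions in $E_0$ preserve the optimum. To first order, they also preserve every linear relation among the transmitted signals. Indeed, the definition of $\Pi_\cN^l$ and the differential of~\eqref{e.BKA} give
\begin{equation}\label{e.inL}
 \dd a_i^l(h)\in L_\cN^l\quad\text{and}\quad\dd b_i^l(h)\in L_\cN^l\qquad\text{for all }h\in E_0,\ i\in\cN,\ l<N.
\end{equation}

\subsection{Conservation Laws and Spliced Solutions}\label{sec.splice}
We attach to agent $i$ and block $l$ a quantity $\psi_i^l(\omega)$ whose sum over the agents is identically zero. In case (U), it is the skew-symmetric matrix
\[
 \psi_i^l\coloneqq\tfrac12\big(a_i^l(b_i^l)\T-b_i^l(a_i^l)\T\big).
\]
These matrices sum to zero because $A_l\T K_lA_l$ is symmetric.

In case (B), call an index $q\ge1$ a \emph{pivot} of block $l$ if, at $\omega_0$, column $q$ of $A_l$ is not in the span of columns $0,\dots,q-1$. Let $\psi_i^l$ be the vector formed by the pivot coordinates of $b_i^l$. These vectors sum to zero because $\1\T K_l=0$.

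In both cases, consider the linear space
\[
 \cH\coloneqq\Big\{(h_1,\dots,h_n)\in E_0^n:\ \sum_{i\in\cN}\dd\psi_i^l(h_i)=0\text{ for all }l<N\Big\}.
\]
The next lemma shows that every element of $\cH$ is realized by an actual solution.

\begin{lemma}\label{lem.splice}
Let $(h_1,\dots,h_n)\in\cH$. There are $\dot K_0,\dots,\dot K_{N-1}\in\cW$ with the following property. For small $\eta>0$, let $\hat s$ be the solution of~\eqref{e.alg} with data, initial state, and Laplacians
\begin{equation}\label{e.hat}
 \hat u_i\coloneqq u_i+\eta\,\dd u_i(h_i),\qquad
 \hat s_i^0\coloneqq s_i^0(\omega_0+\eta h_i),\qquad
 \hat K_l\coloneqq K_l+\eta\dot K_l.
\end{equation}
Then, as $\eta\to0$,
\[
 \hat s_i^\tau=s_i^\tau(\omega_0+\eta h_i)+o(\eta)\qquad\text{for all }i\in\cN,\ 0\le\tau\le ND.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app.splice}. \end{proof}

\subsection{The Rank Estimate}\label{sec.key}
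We must show that $\cH$ contains an element that changes the average of the agents' own data. By duality, an obstruction would be a linear identity linking the data to the conserved quantities. The next lemma bounds the rank of every such identity.

\begin{lemma}\label{lem.key}
Let $C\in\R^{n\times n}$, and let $\alpha^0,\dots,\alpha^{N-1}$ be skew-symmetric matrices in case {\rm(U)}, or vectors indexed by the pivots in case {\rm(B)}. Suppose that the functionals
\begin{equation}\label{e.phi}
 \varphi_i\coloneqq\sum_{j\in\cN}C_{ij}\,\dd u_j+\sum_{l=0}^{N-1}\sprod{\alpha^l}{\dd\psi_i^l},\qquad i\in\cN,
\end{equation}
all belong to $\Pi$. Then $\rank C\le1+NP^2$.
\end{lemma}
\begin{proof} See Appendix~\ref{app.key}. \end{proof}

One may think of $\sprod{\alpha^l}{\psi_i^l}$ as an amount transferred to agent $i$ in block $l$. The lemma says that such transfers cannot quickly concentrate $n$ independent numbers into a few. The reason is that each transfer depends on weights that the agents did not know when they transmitted.

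\subsection{The Lower Bound}\label{sec.conclude}
We can assume that $1+NP^2<n$, since~\eqref{e.main} is trivial otherwise. Consider the linear space of matrices
\[
 \cV\coloneqq\Big\{\big(\dd u_j(h_i)\big)_{i,j\in\cN}:\ (h_1,\dots,h_n)\in\cH\Big\}\subset\R^{n\times n}.
\]
Let $V$ be the orthogonal projection of the identity matrix onto $\cV$ in the Frobenius inner product, and let $C\coloneqq I-V$.

Since $C\perp\cV$, the functional $(h_1,\dots,h_n)\mapsto\sum_{i,j}C_{ij}\,\dd u_j(h_i)$ vanishes on $\cH$. On $E_0^n$ it is therefore a linear combination of the equations that define $\cH$. In other words, there are $\alpha^0,\dots,\alpha^{N-1}$ for which the functionals~\eqref{e.phi} satisfy $\sum_i\varphi_i(h_i)=0$ on $E_0^n$. Taking one $h_i$ at a time to be nonzero, we see that each $\varphi_i$ vanishes on $E_0$, that is, $\varphi_i\in\Pi$.

Lemma~\ref{lem.key} now gives $\rank C\le1+NP^2$. The matrix $V$ acts as the identity on $\ker C$, and $\sprod{I-V}{V}=0$. Hence
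\begin{equation}\label{e.V}
 \tr V=|V|_F^2\ \ge\ \dim\ker C\ \ge\ n-1-NP^2>0.
\end{equation}

Choose $(h_1,\dots,h_n)\in\cH$ with $V_{ij}=\dd u_j(h_i)$, and take the solution given by Lemma~\ref{lem.splice}. Because $h_i\in E_0$, the parameter $\omega_0+\eta h_i$ has optimum $\theta\sr(u)$. By~\eqref{e.exact} and Assumption~\ref{ass.alg},
\[
 \hat x_i^t=x_i^t(\omega_0+\eta h_i)+o(\eta)=\theta\sr(u)+o(\eta).
\]
The correct answer, however, is $\theta\sr(\hat u)=\theta\sr(u)+\eta\tr V/n$. Therefore
\begin{equation}\label{e.error}
 |\hat x^t-\1\theta\sr(\hat u)|=\frac{\eta|V|_F^2}{\sqrt n}+o(\eta).
\end{equation}

Let $V_i\in\R^n$ be the $i$th row of $V$. Then $\hat s_i^0=s_i\sr(u+\eta V_i)$, so
\[
 |\hat s^0-s\sr(u)|^2=\sum_{i\in\cN}|s_i\sr(u+\eta V_i)-s_i\sr(u)|^2\le\Lambda^2\eta^2|V|_F^2.
\]
Also $|\hat u-u|\le\eta|V|_F$. It follows that
\begin{equation}\label{e.initial}
 |\hat s^0-s\sr(\hat u)|\le2\Lambda\eta|V|_F.
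\end{equation}
For small $\eta$ we have $\hat u\in U$ and $\hat K_l\in\cK$, and the distance in~\eqref{e.initial} is at most $\rho$. We may thus insert~\eqref{e.error} and~\eqref{e.initial} into~\eqref{e.beta}. Dividing by $\eta|V|_F$ and letting $\eta\to0$ gives
\[
 2\Lambda\beta(t)\ge|V|_F/\sqrt n.
\]
Together with~\eqref{e.V}, this proves~\eqref{e.main}.

To obtain~\eqref{e.rate}, take $N=\lfloor(3n/4-1)/P^2\rfloor$ and $t=ND$. Since $n\ge4P^2\ge16$, we have $N\ge(3n/4-1-P^2)/P^2\ge n/(3P^2)$. The right-hand side of~\eqref{e.main} is at least $1/4$, so $4c\Lambda\mu^{ND}\ge1$. Hence
\[
 1-\mu\le\ln\frac1\mu\le\frac{\ln(4c\Lambda)}{ND}\le\frac{3P^2\ln(4c\Lambda)}{Dn}.
\]
This completes the proof of Theorem~\ref{thm.main}. \qed

\subsection{Equilibria and Smooth Algorithms}
\begin{proof}[Proof of Corollary~\ref{cor.rest}]
Assume that $n>1+(1+p)^2$, as otherwise there is nothing to prove. Carry out the construction above with $N=D=1$. The steady-state solution with parameter $\omega_0+\eta h_i$, continued with its constant Laplacian, has constant signals and exact estimates. If $\hat K_0$ is used in every round, the induction in the proof of Lemma~\ref{lem.splice} therefore continues for any number of rounds. So~\eqref{e.error} holds for each fixed $t$, and the bound follows from~\eqref{e.V} and~\eqref{e.initial} as before.

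For the last claim, add to the signal received by agent $i$ the constant $r_i^0(\omega_0+\eta h_i)-\hat r_i^0$. By the proof of Lemma~\ref{lem.splice}, this disturbance is $o(\eta)$. It makes $\hat s^0$ an exact equilibrium, whose estimation error is $\eta|V|_F^2/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.smooth}]
Choose a norm in which $G_\zeta$ is a contraction. There are a closed ball around $\bar\zeta$ in this norm, a convex open neighborhood $U$ of $\bar u$, and an open neighborhood $\cK'\subset\cK$ of $\bar K$, such that $G(\cdot,u,K)$ is a contraction of the ball into itself for all $(u,K)\in U\times\cK'$. We take them small enough for the convergence hypothesis to apply. Let $s\sr(u)$ be the fixed point of $G(\cdot,u,\bar K)$. By the implicit function theorem, $s\sr$ is continuously differentiable, with derivative $(I-G_\zeta)^{-1}G_u$ at $\bar u$.

We claim that the estimates are exact along every solution from $s\sr(u)$ under an admissible sequence in $\cK'$. Fix a finite initial segment of such a sequence, made of whole blocks. Form a new admissible sequence in which copies of this segment are separated by longer and longer runs of $\bar K$. Along it, the values of $\zeta$ at the beginnings of the copies tend to $s\sr(u)$. The estimates tend to $\1\theta\sr(u)$ by hypothesis. By continuity, the estimates produced by the segment from $s\sr(u)$ equal $\1\theta\sr(u)$, as claimed.

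By the mean value theorem, Assumption~\ref{ass.stab} holds for $\cK'$ and a small $\rho$. One can take for $\beta(t)$ the supremum of $|\partial x^t/\partial\zeta^0|$ over the allowed data, initial states, and sequences, and for $\Lambda$ the supremum of $|\partial s\sr/\partial u|$ on $U$. Apply Theorem~\ref{thm.main}. For fixed $t$, these suprema tend to the stated values as $U$, $\cK'$, and $\rho$ shrink.
\end{proof}

\subsection{The Round-Robin Algorithm}
\begin{proof}[Proof of Theorem~\ref{thm.upper}]
The transition maps over at most $T_0$ rounds are bounded and Lipschitz on bounded sets, uniformly in the sequence of Laplacians and in $\gamma\le1$. Every announcement in a complete period is exact. By the KKT conditions, $\cA^t=\{s\sr\}$ whenever $t$ is a multiple of $T_0$. The sets $\cA^t$ are thus uniformly bounded, and one round maps $\cA^t$ into $\cA^{t+1}$.

Let $t_1$ be the first multiple of $T_0$ with $t_1\ge t_0$. Compare the solution from $s^{t_0}\in\Xi$ with the solutions from points of $\cA^{t_0}$ under the same Laplacians. This gives a constant $c_1$ such that
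\[
 |s^t|_{\cA^t}\le c_1|s^{t_0}|_{\cA^{t_0}}\qquad\text{for }t_0\le t\le t_1.
\]
Moreover, $(x_1^{t_1},\lambda^{t_1})$ lies in a compact set with $\lambda\ge0$ that does not depend on $\gamma\le1$. Choose $\gamma$ small enough for the result of~\cite{bin24} to apply to this set.

For $k\ge1$, at time $t_1+kT_0$ all the $x_i$ agree, the auxiliary variables are zero, and $(x_1,\lambda)$ is the $k$th centralized iterate from $(x_1^{t_1},\lambda^{t_1})$. Hence
\[
 |s^{t_1+kT_0}-s\sr|\le\sqrt n\,c_0\mu_0^k\,|s^{t_1}-s\sr|.
\]
Between two consecutive multiples of $T_0$, the distance to $\cA^t$ grows by at most a constant factor, again by the Lipschitz property. This proves the estimate.

On the instances~\eqref{e.test}, the only nonzero part of $s\sr(u)$ is $x=\1\1\T u/n$, so $\Lambda=1$. During the first period, $x^t$ equals $x^0$ or $\1x_1^0$, so~\eqref{e.beta} holds with $\beta(t)=\sqrt n$. With $\gamma=1/n$, one centralized step maps every point to $\theta\sr(u)$. Hence $\beta(t)=0$ for $t\ge T_0$.
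\end{proof}

\section{Conclusions}
For algorithms that communicate through a bounded number of weighted sums, exactness under varying weights and fast correction of state errors exclude each other. Either property alone is available with constants independent of the number of agents. Together they require a recovery time of order $n$, and a time-invariant algorithm that rests at an equilibrium cannot have both on a large network. The order $n$ is attained, also in the presence of local nonlinear constraints, by letting the agents transmit in turn.

Two questions remain open. The first is the exact dependence on the message size. The lower bound is of order $n/p^2$, whereas running $\lfloor p/2\rfloor$ announcements in parallel takes order $1+n/p$ rounds on $\cK_0$. The second is the size of the residual error that a nonlinear algorithm must accept if it is to recover in far fewer than $n$ rounds.

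\appendix

\section{Proof of Lemma~\ref{lem.fixed}}\label{app.fixed}
Comparison with the Laplacians of constant weights $1/(4n)$ and $3/(4n)$ shows that the eigenvalues of $K$ on $\1^\perp$ lie in $[1/4,3/4]$. On the instances~\eqref{e.test}, the multipliers do not affect $(x,z)$, and
\[
 (x,z,\lambda)=\big(\1\theta\sr(u),\ \tfrac12K^+u,\ 0\big)
\]
is an equilibrium. It is $2$-Lipschitz in $u$, because its first two components depend on orthogonal parts of $u$, with gains at most $1$ and $2$.

The average of the error in $x$ is halved at each step, and the average of $z$ does not affect $x$. Along an eigenvector of $K$ with eigenvalue $\nu\in[1/4,3/4]$, the error in $(x,z)$ evolves by the matrix
\[
 \begin{bmatrix}\frac12-\nu&-\nu\\ \nu&1\end{bmatrix}.
\]
Its determinant is $\frac12-\nu+\nu^2\in(0,1)$. Its characteristic polynomial equals $\nu^2>0$ at $1$ and $3-2\nu+\nu^2>0$ at $-1$. So its spectral radius is less than one. By compactness of $[1/4,3/4]$, its $t$th power has norm at most $c\mu^t$ with absolute constants $c\ge1$ and $\mu\in[1/2,1)$. The claim follows, since $K$ has an orthonormal basis of eigenvectors. \qed

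\section{Proof of Lemma~\ref{lem.rank}}\label{app.rank}
We drop the index $l$. Choose $Z_0\subset Z$ such that $(a_j)_{j\in Z_0}$ is a basis of $L_Z$, and let $d\coloneqq\dim L_Z$. The dimension of $L_Z(\omega)$ is constant near $\omega_0$. Hence, for $i\in Z$ and $\omega$ near $\omega_0$,
\[
 a_i(\omega)=\sum_{j\in Z_0}c_{ij}(\omega)\,a_j(\omega).
\]
The coefficients are given by the normal equations, so they are differentiable at $\omega_0$. Differentiating and taking the inner product with $\nu\perp L_Z$ yields
\[
 \sprod{\nu}{\dd a_i}=\sum_{j\in Z_0}c_{ij}\sprod{\nu}{\dd a_j}.
\]
Thus $\Pi_Z$ is spanned by the functionals $\sprod{\nu}{\dd a_j}$ with $j\in Z_0$ and $\nu$ in a basis of $L_Z^\perp$. There are $d(P-d)\le P^2/4$ of them. \qed

\section{Proof of Lemma~\ref{lem.splice}}\label{app.splice}
Fix a block and drop its index. Let $\dot A$ and $\dot B$ be the matrices whose $i$th rows are $\dd a_i(h_i)$ and $\dd b_i(h_i)$. We first find $\dot K\in\cW$ such that
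\begin{equation}\label{e.linear}
 \dot B=-\dot KA-K\dot A.
\end{equation}
This means $\dot KA=M$, where $M\coloneqq-\dot B-K\dot A$. By~\eqref{e.inL}, every row of $M$ lies in the row space $L_\cN$ of $A$. Hence $MA^+A=M$. Column $0$ of $M$ is zero and column $0$ of $A$ is $\1$, so any solution of $\dot KA=M$ satisfies $\dot K\1=0$.

\emph{Case} (U). Since $A\T K=-B\T$, we have $A\T M=-A\T\dot B+B\T\dot A$. Therefore
\[
 A\T M-M\T A=-\big(\dot A\T B+A\T\dot B-\dot B\T A-B\T\dot A\big)=-2\sum_{i\in\cN}\dd\psi_i(h_i)=0.
\]
So $M\T A$ is symmetric, and hence so is
\[
 \dot K\coloneqq MA^++(A^+)\T M\T-(A^+)\T M\T AA^+.
\]
Using $AA^+A=A$, we get $\dot KA=MA^+A=M$.

\emph{Case} (B). Every non-pivot column of $A$ is a linear combination of column $0$ and the pivot columns. The same relations hold among the coordinates of every vector of $L_\cN$. The vector $\sum_i\dd b_i(h_i)$ lies in $L_\cN$. Its coordinate $0$ is zero, and its pivot coordinates are zero by the definition of $\cH$. It is therefore zero, that is, $\1\T\dot B=0$. Since $\1\T K=0$, we obtain $\1\T M=0$. Thus $\dot K\coloneqq MA^+$ satisfies $\dot KA=M$ and $\1\T\dot K=0$.

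We now prove the lemma by induction on $\tau$. The case $\tau=0$ holds by~\eqref{e.hat}. Suppose that the claim holds at time $\tau<ND$. Agent $i$ has the same datum $\hat u_i$ in the spliced solution and in the solution with parameter $\omega_0+\eta h_i$. Since $Y_i^\tau$ is locally Lipschitz,
\[
 \hat y_i^\tau=y_i^\tau(\omega_0+\eta h_i)+o(\eta)=y_i^\tau+\eta\,\dd y_i^\tau(h_i)+o(\eta).
\]
Multiply the stacked messages by $-\hat K_l$, where $l$ is the block containing $\tau$, and use the columns of~\eqref{e.linear} that belong to round $\tau$. This gives
\[
 \hat r_i^\tau=r_i^\tau+\eta\,\dd r_i^\tau(h_i)+o(\eta)=r_i^\tau(\omega_0+\eta h_i)+o(\eta).
\]
Since $F_i^\tau$ is locally Lipschitz, the claim follows at time $\tau+1$. \qed

\section{Proof of Lemma~\ref{lem.key}}\label{app.key}

\subsection*{Case (U)}
Here each block is a single round. For $w\in\R^n$, define the scalar function of $\omega$
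\begin{equation}\label{e.Phi}
 \Phi_w^l\coloneqq\sum_{i\in\cN}w_i\sprod{\alpha^l}{\psi_i^l}
 =\sum_{i\in\cN}w_i\,(a_i^l)\T\alpha^lb_i^l
 =\sum_{i<j}k_{ij}^l\,(w_i-w_j)\,(a_i^l)\T\alpha^la_j^l.
\end{equation}
The last equality uses $b_i^l=\sum_{j\ne i}k_{ij}^l(a_j^l-a_i^l)$, the symmetry of the weights, and the skew-symmetry of $\alpha^l$. Define nested subspaces of $\R^n$ by
\[
 W_N\coloneqq\Big\{w:\sum_{i\in\cN}w_i\varphi_i=0\Big\},\qquad
 W_l\coloneqq\big\{w\in W_{l+1}:\dd\Phi_w^l=0\big\},\quad l=N-1,\dots,0.
\]
Since all the $\varphi_i$ lie in $\Pi$, we have $\dim W_N\ge n-\dim\Pi$. By~\eqref{e.phi}, $W_0\subset\ker C\T$. We claim that
\begin{equation}\label{e.drop}
 \dim W_l\ge\dim W_{l+1}-\frac{P+P^2}{2}.
\end{equation}

Let $w\in W_{l+1}$. Then
\[
 w\T C\,\dd u+\sum_{l'\le l}\dd\Phi_w^{l'}=0.
\]
The functions $\Phi_w^{l'}$ with $l'<l$ do not depend on $K_l$. Neither do the vectors $a_i^l$, since they are computed before round $l$ is received. Evaluating the identity in the direction of the single weight $k_{ij}^l=k_{ji}^l$ and using~\eqref{e.Phi}, we get
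\begin{equation}\label{e.edge}
 (w_i-w_j)\,(a_i^l)\T\alpha^la_j^l=0\qquad\text{for all }i,j\in\cN.
\end{equation}

Drop the index $l$, and consider the graph on $\cN$ in which $i$ and $j$ are adjacent when $a_i\T\alpha a_j\ne0$. It does not depend on $w$. Let $Z$ be its set of isolated vertices, and let $S_1,\dots,S_e$ be its other connected components. Pick one edge in each of these components. On the $2e$ endpoints, the matrix with entries $a_i\T\alpha a_j$ is block diagonal with nonsingular $2\times2$ blocks. The corresponding vectors $a_i$ are therefore linearly independent, and $e\le P/2$.

By~\eqref{e.edge}, $w$ is constant on each of $S_1,\dots,S_e$. The agents in these components thus contribute to $\dd\Phi_w$ a linear combination of $e$ functionals that do not depend on $w$.

An agent $i\in Z$ has $a_i\T\alpha a_j=0$ for all $j$. Its contribution to $\dd\Phi_w$ is therefore $w_i$ times
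\[
 \dd\Big(\sum_{j\ne i}k_{ij}\,a_i\T\alpha a_j\Big)
 =\sum_{j\ne i}k_{ij}\Big(\sprod{\alpha a_j}{\dd a_i}+\sprod{\alpha\T a_i}{\dd a_j}\Big).
\]
By the definition of $Z$, we have $\alpha a_j\perp L_Z$ for every $j\in\cN$, and $\alpha\T a_i\perp L_\cN$ for every $i\in Z$. So this functional belongs to $\Pi_Z^l+\Pi_\cN^l$, a space of dimension at most $P^2/2$ by Lemma~\ref{lem.rank}.

Hence the linear map $w\mapsto\dd\Phi_w^l$ has rank at most $P/2+P^2/2$ on $W_{l+1}$, which proves~\eqref{e.drop}. Summing~\eqref{e.drop} over $l$ and using~\eqref{e.dimPi} and $P\ge2$, we conclude that
\[
 \rank C\le n-\dim W_0\le\dim\Pi+N\,\frac{P+P^2}{2}\le1+N\Big(\frac{3P^2}{4}+\frac P2\Big)\le1+NP^2.
\]

\subsection*{Case (B)}
If all the $\alpha^l$ are zero, then $\rank C=\dim\linspan\{\varphi_i:i\in\cN\}\le\dim\Pi$, and~\eqref{e.dimPi} gives the claim.

Otherwise, let $l$ be the last block with $\alpha^l\ne0$, and let $q$ be the largest pivot with $\alpha_q^l\ne0$. Since $q$ is a pivot, there is $\xi\in\R^n$ that is orthogonal to columns $0,\dots,q-1$ of $A_l$ and has inner product $1$ with column $q$. In particular $\xi\T\1=0$. For any $v\in\1^\perp$, the matrix $v\xi\T$ then belongs to $\cW$.

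Replace $K_l$ by $K_l-\eta v\xi\T$, with $\eta$ small. This changes neither the data nor the earlier blocks. Each column of $A_l$ depends on $K_l$ only through columns of $B_l$ with smaller index. By induction on the column index and by~\eqref{e.BKA}, columns $0,\dots,q$ of $A_l$ and columns $0,\dots,q-1$ of $B_l$ are unchanged, while column $q$ of $B_l$ changes by $\eta v$. In this direction, $\varphi_i$ takes the value $\alpha_q^lv_i$.

Since $v\in\1^\perp$ is arbitrary, the $\varphi_i$ span a space of dimension at least $n-1$. Therefore
\[
 \rank C\le n\le1+\dim\Pi\le2+NP^2/4\le1+NP^2.
\]
This completes the proof. \qed

\begin{thebibliography}{99}
\small

\bibitem{abelson} H. Abelson, Lower bounds on information transfer in distributed computations, \emph{J. ACM} 27 (1980).

\bibitem{angluin} D. Angluin, Local and global properties in networks of processors, \emph{Proc. ACM Symposium on Theory of Computing} (1980).

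\bibitem{bastianello} N. Bastianello, R. Carli, L. Schenato, M. Todescato, Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability and linear convergence, \emph{IEEE Trans. Automat. Control} 66 (2021).

\bibitem{bin23} M. Bin, D. Astolfi, L. Marconi, About robustness of control systems embedding an internal model, \emph{IEEE Trans. Automat. Control} 68 (2023).

\bibitem{bin22} M. Bin, I. Notarnicola, T. Parisini, Stability, linear convergence, and robustness of the Wang--Elia algorithm for distributed consensus optimization, \emph{Proc. IEEE Conference on Decision and Control} (2022).

\bibitem{bin24} M. Bin, I. Notarnicola, T. Parisini, Semiglobal exponential stability of the discrete-time Arrow--Hurwicz--Uzawa primal-dual algorithm for constrained optimization, \emph{Math. Program.} 208 (2024).

\bibitem{dolev} S. Dolev, M. G. Gouda, M. Schneider, Memory requirements for silent stabilization, \emph{Acta Inform.} 36 (1999).

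\bibitem{ridgley} I. L. Donato Ridgley, R. A. Freeman, K. M. Lynch, Self-healing first-order distributed optimization, arXiv:2104.01959 (2021).

\bibitem{dvinskikh} D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, A. Gasnikov, Accelerated consensus and decentralized optimization over slowly varying networks, arXiv:2609.33824 (2026).

\bibitem{freeman} R. A. Freeman, P. Yang, K. M. Lynch, Stability and convergence properties of dynamic average consensus estimators, \emph{Proc. IEEE Conference on Decision and Control} (2006).

\bibitem{kempe} D. Kempe, A. Dobra, J. Gehrke, Gossip-based computation of aggregate information, \emph{Proc. IEEE Symposium on Foundations of Computer Science} (2003).

\bibitem{khatri} C. G. Khatri, S. K. Mitra, Hermitian and nonnegative definite solutions of linear matrix equations, \emph{SIAM J. Appl. Math.} 31 (1976).

\bibitem{kia} S. S. Kia, B. Van Scoy, J. Cort\'es, R. A. Freeman, K. M. Lynch, S. Mart\'inez, Tutorial on dynamic average consensus: the problem, its applications, and the algorithms, \emph{IEEE Control Syst. Mag.} 39 (2019).

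\bibitem{korman} A. Korman, S. Kutten, D. Peleg, Proof labeling schemes, \emph{Distrib. Comput.} 22 (2010).

\bibitem{kovalev} D. Kovalev, E. Gasanov, A. Gasnikov, P. Richt\'arik, Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks, \emph{Advances in Neural Information Processing Systems} 34 (2021).

\bibitem{mount} K. Mount, S. Reiter, The informational size of message spaces, \emph{J. Econom. Theory} 8 (1974).

\bibitem{nazer} B. Nazer, M. Gastpar, Computation over multiple-access channels, \emph{IEEE Trans. Inform. Theory} 53 (2007).

\bibitem{nedic} A. Nedi\'c, A. Olshevsky, W. Shi, Achieving geometric convergence for distributed optimization over time-varying graphs, \emph{SIAM J. Optim.} 27 (2017).

\bibitem{olshevsky} A. Olshevsky, J. N. Tsitsiklis, A lower bound for distributed averaging algorithms, arXiv:1003.5941 (2010).

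\bibitem{qu} G. Qu, N. Li, Harnessing smoothness to accelerate distributed optimization, \emph{IEEE Trans. Control Netw. Syst.} 5 (2018).

\bibitem{ren} X. Ren, M. Bin, I. Notarnicola, T. Parisini, An exponentially stable discrete-time primal-dual algorithm for distributed constrained optimization, arXiv preprint (March 2025).

\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e, Optimal algorithms for smooth and strongly convex distributed optimization in networks, \emph{Proc. International Conference on Machine Learning} (2017).

\bibitem{sundararajan} A. Sundararajan, B. Van Scoy, L. Lessard, Analysis and design of first-order distributed optimization algorithms over time-varying graphs, \emph{IEEE Trans. Control Netw. Syst.} 7 (2020).

\bibitem{vanscoy} B. Van Scoy, R. A. Freeman, K. M. Lynch, Feedforward estimators for the distributed average tracking of bandlimited signals in discrete time with switching graph topology, \emph{Proc. IEEE Conference on Decision and Control} (2016).

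\bibitem{wang} J. Wang, N. Elia, A control perspective for centralized and distributed convex optimization, \emph{Proc. IEEE Conference on Decision and Control and European Control Conference} (2011).

\bibitem{whiteley} W. Whiteley, Infinitesimally rigid polyhedra. I. Statics of frameworks, \emph{Trans. Amer. Math. Soc.} 285 (1984).

\end{thebibliography}

\end{document}
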